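\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}

\title{Class-by-Class Computation of the Joint Queue Length Distribution
in a FIFO Single-Server Queue with Multiple Batch Markovian Arrival Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a stable FIFO single-server queue with $K$ batch arrival
streams, governed by one Markov chain with $M$ states, and with
class-dependent general service times. Masuyama and Takine (2003) compute its
joint queue length distribution for state-independent phase-type batch sizes,
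by recursions on a $K$-dimensional lattice. We allow arbitrary state-dependent
batch size distributions, and we express each joint probability of a nonempty
system as a linear image of a product of $K$ commuting factors, one for each
class. This yields an algorithm that evaluates any joint probability with at
most $N$ customers in total, or a product-weighted sum of all of them, with
absolute error at most $\varepsilon$ in
\[
K\,(N+M)^{\min(K+1,\,2M+2)}\cdot
\mathrm{poly}\bigl(M,N,\Lambda,\log(1/\varepsilon)\bigr)
\]
arithmetic operations. Here $\Lambda$ is an explicit constant that compares the
time scales of the model. It involves neither the distance to instability nor
moments beyond the first. For fixed $M$ and $\Lambda$, the cost is linear in
the number of classes. Under the Exponential Time Hypothesis, the exponent is
optimal up to a constant factor.
\end{abstract}

\section{Introduction}

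We consider the problem of computing the stationary joint queue length
distribution in a FIFO single-server queue with $K$ classes of customers.
Batches are generated by a Markov chain with $M$ states, called phases. Each
batch consists of customers of one class, and each class has its own general
service time distribution.

In such a queue the numbers of customers do not determine the order of service,
and the analysis starts from the workload instead \cite{TH94,He01}. For single
arrivals, Takine \cite{Ta01} obtained the joint distribution by counting the
arrivals during the attained waiting time. Masuyama and Takine \cite{MT03}
treated batch arrivals. Their main result is a numerical procedure with
truncation criteria (Theorems IV.3 and V.1 there), under the assumption that
batch sizes are independent of the phase and of discrete phase type. Later work
gives results for semi-Markov arrivals with phase-type services \cite{He12}, the
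generating function for general batch sizes when $M=1$ \cite{MMT13}, and general
relations between the distributions at random times and at departures
\cite{BBKM17}. To our knowledge, \cite{MT03} is still the most general numerical
procedure with error control for the present model.

That procedure has three limitations besides its assumption on batch sizes.
First, it works on a $K$-dimensional lattice. To reach the probability of
$(n_1,\dots,n_K)$ it visits at least $\prod_k(n_k+1)$ points, which is $2^K$
when one customer of each class is present. The difficulty with many classes is
pointed out in the concluding section of \cite{MT03}. Second, its stopping rule
requires a finite mean workload and runs up to a high quantile of the workload,
so it deteriorates with heavy traffic or heavy tails. Third, its error bounds
concern intermediate sequences, and the error in the workload distribution is
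not included.

The main result of this paper, Theorem \ref{thm:main}, removes the assumption on
batch sizes and these three limitations. It bounds the total error in the final
probabilities with at most $N$ customers. For a given $N$, all truncation levels
are linear in $\log(1/\varepsilon)$, and they depend on the model only through
the constant $\Lambda$ in (\ref{eq:Lambda}). The exponent of $N$ in the cost is
of order $\min(K,M)$ rather than $K$. With two phases, for example, the cost is
$K$ times a fixed polynomial. Theorem \ref{thm:lower} shows that, under the
Exponential Time Hypothesis, the exponent cannot be of smaller order, even for
exponential services and the batch sizes allowed in \cite{MT03}.

Two arguments lead to the main result. The first is a product form over the
classes (Theorem \ref{thm:product}), which holds although the arrival matrices
of different classes do not commute. It rests on the classical description of a
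walk by its last-exit tree \cite{AB51,Wh55}. That description was used to count
words with prescribed letter counts in \cite{HKL16}, and trees were combined
with degree sequences for a routing problem in \cite{BKMV20}. Adding one class
at a time is in the spirit of RECAL for closed product-form networks \cite{CG86}
and of Barvinok's algorithm for permanents of low rank \cite{Ba96}.

The second argument concerns the workload. The stationary distribution of a
finite-level M/G/1-type chain converges only subgeometrically when the
increments are heavy-tailed \cite{MKK18}. We show that, in our model, rescaling
it by the known idle probability makes its low levels converge geometrically,
uniformly in the load (Lemma \ref{lem:work}). Exact relations between finite and
infinite chains are classical for $M=1$, and are known when the downward block
has rank one \cite{IT99}. No rank condition is needed here.

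Section \ref{sec:model} fixes the model, and Section \ref{sec:work} treats the
virtual waiting time. Section \ref{sec:joint} derives the product form. The
algorithm and the main theorem are in Section \ref{sec:impl}, and the lower
bound is in Section \ref{sec:lower}. Section \ref{sec:conc} states what remains
open. Bold capitals are matrices and bold lowercase letters are vectors. The
norm $\|\cdot\|$ is the maximum absolute row sum, which for a row vector is the
$\ell_1$ norm, and $[t^m]$ extracts the coefficient of $t^m$.

\section{Model}\label{sec:model}

The model is that of \cite[Section II]{MT03}. Let $\K=\{1,\dots,K\}$ be the set
of classes and $\M=\{1,\dots,M\}$ the set of phases. The $(i,j)$th element of
$\vc D_k(l)$ ($k\in\K$, $l\ge1$) is the rate of transitions from phase $i$ to
phase $j$ that bring $l$ customers of class $k$. The off-diagonal elements of
$\vc C$ are the rates of transitions without arrivals. We write
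\[
\vc D_k=\sum_{l\ge1}\vc D_k(l),\qquad \vc D=\sum_{k\in\K}\vc D_k,\qquad
\vc D_k^*(z)=\sum_{l\ge1}z^l\vc D_k(l),
\]
and assume that every $\vc D_k$ is nonzero and that $\vc C+\vc D$ is an
irreducible generator. Its stationary vector is $\vc\pi$, and $\vc e$ is the
column vector of ones. Service times are independent of each other and of the
arrivals. Those of class $k$ have distribution function $H_k$, mean
$h_k\in(0,\infty)$ and Laplace--Stieltjes transform (LST) $H_k^*$. The server
is work-conserving and serves in order of arrival. Our only further assumption
is
\[
\rho=\sum_{k\in\K}h_k\sum_{l\ge1}l\,\vc\pi\vc D_k(l)\vc e<1 .
\]

Let $\Z=\{0,1,\dots\}^K$. For $\vc n\in\Z$, put $|\vc n|=\sum_kn_k$, and let
$\vc e_k$ be the $k$th unit vector in $\Z$. We denote by $\vc p(\vc n)$ the row
vector whose $j$th element is the stationary probability that the phase is $j$
and that $n_k$ customers of class $k$ are present for every $k$.

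We uniformize at rate $\theta=4\max_i|C_{i,i}|$ and define
\[
\vc P=\vc I+\theta^{-1}\vc C,\qquad
\vc B=\vc I+\theta^{-1}(\vc C+\vc D),\qquad
\gamma_k(t)=H_k^*(\theta-\theta t)=\sum_{m\ge0}\gamma_k^{(m)}t^m .
\]
The $\gamma_k^{(m)}$ form a probability distribution with mean $\theta h_k$,
and $0<\gamma_k^{(0)}<1$. Let $\omega=\|\sum_kh_k\sum_ll\vc D_k(l)\|$ be the
largest rate at which work arrives in a phase. Throughout, $\Lambda$ is an
integer such that
\begin{equation}\label{eq:Lambda}
\Lambda\ \ge\ \max\Bigl\{\theta\|\vc C^{-1}\|,\ \
\max_{k\in\K}\frac1{1-\gamma_k^{(0)}},\ \
4(1+\omega)\bigl\|(\vc I-\vc B+\vc e\vc\pi)^{-1}\bigr\|\Bigr\}.
\end{equation}
In particular, $\Lambda\ge4$ and $\omega\le\Lambda/4$.

\begin{rem}
The three terms in (\ref{eq:Lambda}) measure long interarrival times, short
service times and slow mixing of the phase, all relative to $1/\theta$. They
stay bounded when the service times are scaled up so that $\rho\uparrow1$. They
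do not change when a class is divided into subclasses with the same service time
distribution.
\end{rem}

For an integer $N\ge1$ and $0<\varepsilon<1$, our truncation levels are
\begin{equation}\label{eq:levels}
b=\lceil\log_2(2/\varepsilon)\rceil,\qquad L=6\Lambda(N+b),\qquad
J=12\Lambda^2L,\qquad R=4\Lambda J .
\end{equation}
Since $\gamma_k(1/2)\le1-1/(2\Lambda)$, we have
\begin{equation}\label{eq:bigbatch}
\sum_{m=0}^{J}[t^m]\gamma_k(t)^l\le2^J\gamma_k(1/2)^l\le2^Je^{-2J}\le8^{-L},
\qquad l\ge R .
\end{equation}

\section{Virtual Waiting Time Distribution}\label{sec:work}

Let $\vc v(x)$ be the row vector whose $j$th element is the stationary
probability that the workload is at most $x$ and the phase is $j$. Let
$\vc v^*(s)$ be its LST. Write $H_k^{(l)}$ for the $l$-fold convolution of
$H_k$, and put $\vc D(x)=\sum_{k,l}\vc D_k(l)H_k^{(l)}(x)$. We use the following
known result.

\begin{thm}[\cite{TH94}; see {\cite[Section III]{MT03}}]\label{thm:TH}
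There is a generator $\vc Q$, with stationary probability vector $\vc\kappa$,
such that $\vc Q=\vc C+\int_0^\infty d\vc D(x)\exp(\vc Qx)$,
$\vc v(0)=(1-\rho)\vc\kappa$, and
\[
\vc v^*(s)\Bigl[s\vc I+\vc C+\sum_{k\in\K}\vc D_k^*(H_k^*(s))\Bigr]
=s(1-\rho)\vc\kappa,\qquad \mathrm{Re}(s)>0 .
\]
\end{thm}

Thus $\vc p(\vc0)=(1-\rho)\vc\kappa$. As in \cite{MT03}, we introduce the
series with nonnegative coefficients
\[
\tilde{\vc v}(t)=\vc v^*(\theta-\theta t)=\sum_{m\ge0}\vc v^{(m)}t^m,\qquad
\vc B(t)=\vc P+\theta^{-1}\sum_{k\in\K}\vc D_k^*(\gamma_k(t))
=\sum_{m\ge0}\vc B_mt^m .
\]
They satisfy $\tilde{\vc v}(1)=\vc\pi$, $\vc B(1)=\vc B$,
$\|\vc B'(1)\|=\omega$ and $\vc\pi\vc B'(1)\vc e=\rho$. With
$\vc G=\vc I+\theta^{-1}\vc Q$, Theorem \ref{thm:TH} becomes
\begin{equation}\label{eq:vB}
\tilde{\vc v}(t)[\vc B(t)-t\vc I]=(1-t)\vc p(\vc0),\qquad
\vc G=\sum_{m\ge0}\vc B_m\vc G^m .
\end{equation}
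Because $\vc Q\ge\vc C$, the matrix $\vc G$ is stochastic with diagonal elements
at least $3/4$. It is irreducible, because $\vc G\ge\vc B_0$ and $\vc B_0$ has
the same positive elements as $\vc B$. Let
$\vc Z=(\vc I-\vc G+\vc e\vc\kappa)^{-1}-\vc e\vc\kappa$, so that
$(\vc I-\vc G)\vc Z=\vc I-\vc e\vc\kappa$ and $\vc\kappa\vc Z=\vc0$. We first
bound the mixing of $\vc G$ in terms of the input data.

\begin{lem}\label{lem:mix}
$\|\vc Z\|\le\Lambda$, and $\|\vc G^m-\vc e\vc\kappa\|\le8^{-L}$ for $m\ge J$.
\end{lem}

\begin{proof}
Put $\vc\Omega=\sum_{m\ge1}\vc B_m(\vc I+\vc G+\dots+\vc G^{m-1})$, so that
$\|\vc\Omega\|=\omega$. By (\ref{eq:vB}),
$\vc B-\vc G=\vc\Omega(\vc I-\vc G)$, which gives the standard factorization
$\vc I-\vc B=(\vc I-\vc\Omega)(\vc I-\vc G)$ (cf.\ \cite{Ne89}). Multiply it by
$\vc Z$ on the right and by
$(\vc I-\vc e\vc\kappa)(\vc I-\vc B+\vc e\vc\pi)^{-1}$ on the left. Using
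$(\vc I-\vc B+\vc e\vc\pi)^{-1}(\vc I-\vc B)=\vc I-\vc e\vc\pi$ and
$(\vc I-\vc e\vc\kappa)(\vc I-\vc e\vc\pi)\vc Z=\vc Z$, we obtain
\[
\vc Z=(\vc I-\vc e\vc\kappa)(\vc I-\vc B+\vc e\vc\pi)^{-1}
(\vc I-\vc\Omega)(\vc I-\vc e\vc\kappa).
\]
Hence $\|\vc Z\|\le\Lambda$.

Next, $\vc G=(\vc I+\vc G_1)/2$ with $\vc G_1$ stochastic. Expanding in powers
of $\vc G_1$ and using the unimodality of the binomial coefficients, we get
\[
\|\vc G^m(\vc I-\vc G)\|\le2^{-m-1}\sum_j\Bigl|\binom mj-\binom m{j-1}\Bigr|
=2^{-m}\max_j\binom mj\le m^{-1/2}.
\]
Since $\vc G^m-\vc e\vc\kappa=\vc G^m(\vc I-\vc G)\vc Z$, it follows that
$\|\vc G^{4\Lambda^2}-\vc e\vc\kappa\|\le1/2$. For $m\ge J$ we have
$\vc G^m-\vc e\vc\kappa=\vc G^{m-J}(\vc G^{4\Lambda^2}-\vc e\vc\kappa)^{3L}$,
which completes the proof.
\end{proof}

We now approximate the $\vc v^{(m)}$ without computing $\vc G$. Let
$\breve{\vc B}(t)=\sum_m\breve{\vc B}_mt^m$ be obtained from $\vc B(t)$ by
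replacing every batch size above $R$ with $R$. Consider the Markov chain on
$\{0,\dots,J\}\times\M$ that, for each $m\ge0$, makes the move
\begin{equation}\label{eq:chain}
(s,i)\ \longrightarrow\ \bigl(\min\{J,\max(s+m-1,0)\},\,j\bigr)
\quad\text{with probability }[\breve{\vc B}_m]_{i,j}.
\end{equation}
Its transition matrix involves only $\breve{\vc B}_0,\dots,\breve{\vc B}_J$ and
$\vc B-\sum_{m\le J}\breve{\vc B}_m$. Since $\breve{\vc B}_0$ is irreducible,
the chain has a single closed class, and this class contains level $0$. Let
$(\vc\xi_0,\dots,\vc\xi_J)$ be the stationary vector, and define
\begin{equation}\label{eq:rescale}
\breve{\vc v}(t)=\sum_{m=0}^J\breve{\vc v}^{(m)}t^m,\qquad
\breve{\vc v}^{(m)}=\frac{1-\rho}{\vc\xi_0\breve{\vc B}_0\vc e}\,\vc\xi_m,
\qquad
\breve{\vc p}(\vc0)=\breve{\vc v}^{(0)}\breve{\vc B}_0 .
\end{equation}

\begin{lem}\label{lem:work}
We have
\[
\|\breve{\vc p}(\vc0)-\vc p(\vc0)\|\le3\Lambda\,8^{-L},\qquad
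\sum_{m=0}^L\|\breve{\vc v}^{(m)}-\vc v^{(m)}\|\le17\Lambda\,2^{-L}.
\]
\end{lem}

\begin{proof}
In (\ref{eq:chain}) the level increases by at most $m-1+1\{s=m=0\}$. In steady
state the phase has distribution $\vc\pi$, and the mean of $m$ is
$\vc\pi\breve{\vc B}'(1)\vc e\le\rho$. The mean increase is zero, so
$\vc\xi_0\breve{\vc B}_0\vc e\ge1-\rho$. Therefore
$\sum_m\|\breve{\vc v}^{(m)}\|\le1$.

The balance equations for the levels below $J$ say that
$\breve{\vc v}(t)[\breve{\vc B}(t)-t\vc I]$ and $(1-t)\breve{\vc p}(\vc0)$ agree
up to degree $J$. Define the residual
\begin{equation}\label{eq:res}
\vc r(t)=\sum_{m\ge0}\vc r_mt^m
=\breve{\vc v}(t)[\vc B(t)-t\vc I]-(1-t)\breve{\vc p}(\vc0).
\end{equation}
Up to degree $J$ it equals $\breve{\vc v}(t)[\vc B(t)-\breve{\vc B}(t)]$. Hence
(\ref{eq:bigbatch}) and $\|\vc D\|\le\theta/4$ give the first of the bounds
\begin{equation}\label{eq:resbound}
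\sum_{m\le J}\|\vc r_m\|\le8^{-L},\qquad \sum_{m>J}\|\vc r_m\|\le2 .
\end{equation}
The second holds because $\vc B$ is stochastic.

In (\ref{eq:res}), replace each $t^m$ by $\vc G^m$ acting on the right. The
first term on the right-hand side becomes
$\sum_s\breve{\vc v}^{(s)}(\sum_m\vc B_m\vc G^m-\vc G)\vc G^s=\vc0$. Thus
$\breve{\vc p}(\vc0)(\vc I-\vc G)=-\sum_m\vc r_m\vc G^m$. We multiply by $\vc Z$
and use $\breve{\vc p}(\vc0)\vc e=1-\rho$ to obtain
\[
\breve{\vc p}(\vc0)-\vc p(\vc0)=-\sum_{m\le J}\vc r_m\vc G^m\vc Z
-\sum_{m>J}\vc r_m(\vc G^m-\vc e\vc\kappa)\vc Z .
\]
The first assertion now follows from (\ref{eq:resbound}) and Lemma
\ref{lem:mix}.

For the second, give power series the submultiplicative norm
$\|\sum_m\vc X_mt^m\|_*=\|\sum_m4^{-m}|\vc X_m|\,\|$, where $|\cdot|$ acts
elementwise. The $i$th row sum of $|\vc C|+\vc D$ is $2|C_{i,i}|\le\theta/2$.
Hence $\|\vc B(t)-t\vc I-\vc I\|_*\le1/2+1/4$, and $\vc B(t)-t\vc I$ has an
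inverse of norm at most $4$. By (\ref{eq:vB}) and (\ref{eq:res}),
\[
[\breve{\vc v}(t)-\tilde{\vc v}(t)][\vc B(t)-t\vc I]
=(1-t)[\breve{\vc p}(\vc0)-\vc p(\vc0)]+\vc r(t).
\]
Consequently
\[
\|\breve{\vc v}(t)-\tilde{\vc v}(t)\|_*
\le4\Bigl(\frac{15}4\Lambda\,8^{-L}+8^{-L}+2\cdot4^{-J-1}\Bigr)
\le17\Lambda\,8^{-L}.
\]
The sum in the second assertion is at most $4^L$ times this norm.
\end{proof}

\section{Joint Queue Length Distribution}\label{sec:joint}

We first express $\vc p(\vc n)$ through the arrivals behind the customer in
service. We then prove an identity for walks, and use it to separate the
classes.

\subsection{Decomposition by the batch in service}

Write $\vc z^{\vc n}=z_1^{n_1}\cdots z_K^{n_K}$, and define the nonnegative
matrices $\vc F_m(\vc n)$, as in \cite{MT03}, by
\begin{equation}\label{eq:F}
\sum_{\vc n\in\Z}\vc z^{\vc n}\vc F_m(\vc n)
=\Bigl[\vc P+\theta^{-1}\sum_{k\in\K}\vc D_k^*(z_k)\Bigr]^m .
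\end{equation}
The series $\bar\gamma_k(t)=(1-\gamma_k(t))/(\theta-\theta t)$ has nonnegative
coefficients, and their sum is $h_k$. For $k\in\K$ and $l\ge1$, let
\begin{equation}\label{eq:a}
\vc a_{k,l}(t)=\sum_{m\ge0}\vc a_{k,l}^{(m)}t^m
=\tilde{\vc v}(t)\,\bar\gamma_k(t)\sum_{r\ge0}\gamma_k(t)^r\vc D_k(l+r).
\end{equation}
Since $\sum_{l\ge1}\sum_{r\ge0}\vc D_k(l+r)=\sum_ll\vc D_k(l)$, we have
$\sum_{k,l}\vc a_{k,l}(1)\vc e=\rho$. The next lemma is the attained waiting
time argument of \cite{Ta01}, applied to batches. For $M=1$ it is in
\cite[Proposition 2.3]{MMT13}.

\begin{lem}\label{lem:age}
For $\vc n\ne\vc0$,
\begin{equation}\label{eq:age}
\vc p(\vc n)=\sum_{k\in\K}\sum_{l=1}^{n_k}\sum_{m\ge0}
\vc a_{k,l}^{(m)}\vc F_m(\vc n-l\vc e_k).
\end{equation}
\end{lem}

\begin{proof}
Suppose that the customer in service at time $0$ belongs to a class $k$ batch
that arrived at time $-x$. Suppose also that $r$ members of this batch have left
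and $l$ remain. The customers present are then these $l$ and all arrivals in
$(-x,0]$.

Class $k$ batches of size $l+r$ that find a workload in $dy$ and move the phase
to $i$ occur at rate $[d\vc v(y)\vc D_k(l+r)]_i$. The $(r+1)$st member of such a
batch is in service $x$ time units later with probability
$H_k^{(r)}(x-y)-H_k^{(r+1)}(x-y)$. Given $i$, the later arrivals are independent
of $y$ and of the service times in the batch. Their numbers in a period of
length $x$, jointly with the final phase, have the matrix mass function
$\sum_me^{-\theta x}(\theta x)^m\vc F_m(\cdot)/m!$.

Exactly one customer is in service when the system is nonempty. Campbell's
formula therefore gives (\ref{eq:age}), with $\vc a_{k,l}^{(m)}$ replaced by
$\int_0^\infty e^{-\theta x}\frac{(\theta x)^m}{m!}\vc d_{k,l}(x)\,dx$, where
\[
\vc d_{k,l}(x)=\sum_{r\ge0}\int_{[0,x]}d\vc v(y)\vc D_k(l+r)
\bigl[H_k^{(r)}(x-y)-H_k^{(r+1)}(x-y)\bigr].
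\]
The generating function of these integrals is the Laplace transform of
$\vc d_{k,l}$ at $\theta-\theta t$, and this is (\ref{eq:a}).
\end{proof}

\begin{rem}
It is observed in \cite[Section VI.2]{MT03}, without an explanation, that
$\vc p(n,n)\vc e$ is the same in Cases (P, GD) and (P, GI) with single arrivals.
There $K=2$ and $\vc D_1(1)=\vc D_2(1)=\vc D/2$, so that
$\vc F_m(n-1,n)=\vc F_m(n,n-1)$. By (\ref{eq:age}), $\vc p(n,n)$ depends on the
services only through
$\vc a_{1,1}(t)+\vc a_{2,1}(t)
=\tilde{\vc v}(t)\vc D\,(\bar\gamma_1(t)+\bar\gamma_2(t))/2$.
This is determined by $H_1+H_2$, which the two cases share.
\end{rem}

\subsection{An identity for walks}

We introduce commuting variables $x_u$, $y_u$ ($u\in\M$) and $\eta_{u,u'}$
($u\ne u'$), and we set $\eta_{u,u}=0$. A monomial is written
$x^\alpha y^\beta\eta^T$, where $\alpha,\beta\in\{0,1,\dots\}^M$ and $T$ is a
multiset of arcs $(u,u')$. Its \emph{excess} is $|\beta|-|\alpha|-|T|$. With
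$S=\{u:\beta_u\ge1\}$, we call the monomial \emph{$j$-admissible} if
\begin{itemize}
\item $\alpha_u=\beta_u-1$ for $u\in S$, and $\alpha_u=0$ for $u\notin S$;
\item $j\in S$, and $T$ is a spanning tree of $S$, without repeated arcs,
directed toward $j$.
\end{itemize}
An admissible monomial has excess $1$. Let $\Phi_j$ be the linear map that sends
a $j$-admissible monomial to $\prod_u\alpha_u!$ and every other monomial to $0$.
For an $M\times M$ matrix $\vc A$, put
\[
\langle\vc A\rangle=\sum_{u,u'\in\M}A_{u,u'}\,(x_u+\eta_{u,u'})\,y_{u'} .
\]
The following is a generating function form of the last-exit bijection of
\cite{AB51,Wh55}. Its use for us is that $\langle\vc A\rangle$ is linear in
$\vc A$.

\begin{lem}\label{lem:walk}
As formal power series in the elements of $\vc A$,
\[
\Phi_j\bigl(y_i\exp\langle\vc A\rangle\bigr)=\sum_{q\ge0}[\vc A^q]_{i,j},
\qquad i,j\in\M .
\]
\end{lem}

\begin{proof}
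If $T$ has no repeated arcs, then $\prod_u\alpha_u!$ times the coefficient of
$x^\alpha\eta^T$ in $\exp\langle\vc A\rangle$ equals
\[
\prod_{u}\Bigl(\sum_{u'}A_{u,u'}y_{u'}\Bigr)^{\alpha_u}
\prod_{(u,u')\in T}A_{u,u'}y_{u'} .
\]
Expanding the power for $u$ amounts to choosing an ordered list of $\alpha_u$
arcs leaving $u$. For $u\in S\setminus\{j\}$, append the arc of $T$ that leaves
$u$ to this list. The left-hand side of the lemma is thus a sum over systems of
lists, each weighted by the product of $A_{u,u'}$ over its arcs. The systems
that occur are those for which, for some $\beta$ with support $S\ni j$,
\begin{itemize}
\item[(a)] the list of $u$ has $\beta_u-1\{u=j\}$ arcs;
\item[(b)] the lists together contain $\beta_u-1\{u=i\}$ arcs entering $u$;
\item[(c)] the last arcs of the lists of $S\setminus\{j\}$ form a tree directed
toward $j$.
\end{itemize}
The right-hand side is the total weight of all walks from $i$ to $j$.

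A walk gives such a system. Let $\beta_u$ count its visits to $u$, and list the
exits from $u$ in order of use. Then (a) and (b) are clear. If $u\ne j$ is
visited, its last exit leads to a vertex whose last visit is later, and this
proves (c).

Conversely, given a system, start at $i$ and always take the first unused arc in
the list of the current vertex. By (b), no vertex $u$ is visited more than
$\beta_u$ times. By (a), the walk can therefore stop only at $j$, on its
$\beta_j$th visit. At that moment all arcs entering $j$ have been used. Suppose
that all arcs entering $u'$ have been used and that $(u,u')$ is a tree arc. Then
the list of $u$ is exhausted, so $u$ was visited $\beta_u$ times, and all arcs
entering $u$ have been used. By induction along the tree, the walk uses every
arc. The two constructions are inverse to each other and preserve weights.
\end{proof}

\subsection{Product form over the classes}

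From now on, polynomials in $x,y,\eta$ have as coefficients absolutely summable
Laurent series in $t$, which $\Phi_j$ treats as scalars. The elements of
$\vc U(t)=\sum_{m\ge0}t^m\vc P^m$ are such series, because
$\vc U(1)=\theta(-\vc C)^{-1}$ is finite. For $k\in\K$ and $l\ge1$, define
\begin{equation}\label{eq:XY}
X_k(l)=\bigl\langle\theta^{-1}t\,\vc U(t)\vc D_k(l)\bigr\rangle,\qquad
Y_k(l)=\sum_{i\in\M}[\vc a_{k,l}(1/t)]_i\,y_i ,
\end{equation}
and define polynomials $f_k(n)$ by
\begin{equation}\label{eq:f}
\sum_{n\ge0}f_k(n)z_k^n=\Bigl(1+\sum_{l\ge1}z_k^lY_k(l)\Bigr)
\exp\Bigl(\sum_{l\ge1}z_k^lX_k(l)\Bigr).
\end{equation}
Finally, let $\vc\Psi$ be the linear map to row vectors given by
\[
\vc\Psi(f)=[t^0]\;\bigl(\Phi_1(f),\dots,\Phi_M(f)\bigr)\,\vc U(t).
\]

\begin{thm}\label{thm:product}
For every $\vc n\in\Z\setminus\{\vc0\}$,
\[
\vc p(\vc n)=\vc\Psi\bigl(f_1(n_1)f_2(n_2)\cdots f_K(n_K)\bigr).
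\]
\end{thm}

\begin{proof}
We work with formal power series in $z_1,\dots,z_K$. Put
$\vc A=\theta^{-1}t\,\vc U(t)\sum_k\vc D_k^*(z_k)$, which has no constant term
in these variables. Multiplying (\ref{eq:f}) over $k$ yields
\[
\sum_{\vc n\in\Z}\vc z^{\vc n}\prod_{k\in\K}f_k(n_k)
=\prod_{k\in\K}\Bigl(1+\sum_{l\ge1}z_k^lY_k(l)\Bigr)\exp\langle\vc A\rangle .
\]
The monomials of $\langle\vc A\rangle$ have excess $0$, and those of $Y_k(l)$
have excess $1$. Hence only the terms with exactly one factor $Y_k(l)$ survive
under $\vc\Psi$. By Lemma \ref{lem:walk}, the image of the series is
\[
\sum_{k\in\K}\sum_{l\ge1}z_k^l\,[t^0]\,
\vc a_{k,l}(1/t)(\vc I-\vc A)^{-1}\vc U(t).
\]
By (\ref{eq:F}),
\[
(\vc I-\vc A)^{-1}\vc U(t)
=\Bigl[\vc I-t\vc P-t\theta^{-1}\sum_{k}\vc D_k^*(z_k)\Bigr]^{-1}
=\sum_{\vc n\in\Z}\vc z^{\vc n}\sum_{m\ge0}t^m\vc F_m(\vc n).
\]
The coefficient of $\vc z^{\vc n}$ in the image is therefore the right-hand side
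of (\ref{eq:age}).
\end{proof}

\begin{rem}\label{rem:any}
The proof uses no special property of the $\vc a_{k,l}(t)$. If they are replaced
by polynomials in both (\ref{eq:age}) and (\ref{eq:XY}), the right-hand sides of
Lemma \ref{lem:age} and Theorem \ref{thm:product} remain equal.
\end{rem}

\section{Implementation of the Recursions}\label{sec:impl}

For given weights $\varphi_k:\{0,\dots,N\}\to[0,1]$, we compute an approximation
to
\begin{equation}\label{eq:target}
\sum_{|\vc n|\le N}\vc p(\vc n)\prod_{k\in\K}\varphi_k(n_k).
\end{equation}
Indicator weights give a single joint probability. They also give any marginal
or rectangle probability, jointly with the event that at most $N$ customers are
present.

An additional variable $z$ will record the total number of customers. We say
that a monomial $z^nt^mx^\alpha y^\beta\eta^T$ is \emph{retained} if
\begin{itemize}
\item[(i)] $n\le N$;
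\item[(ii)] $T$ has at most one arc leaving each phase, counted with
multiplicity;
\item[(iii)] either the excess is $0$ and $m\le L$, or the excess is $1$ and
$m\le0$.
\end{itemize}

\subsection*{Numerical algorithm}

\noindent{\bf Input.} The parameters $N$, $\varepsilon$ and $\Lambda$, the
weights $\varphi_k$, the utilization $\rho$, the matrices $\vc C$, $\vc D_k$ and
$\vc D_k(l)$ ($l<N+R$), and the numbers $\gamma_k^{(m)}$ ($m\le J$). Here $L$,
$J$ and $R$ are given by (\ref{eq:levels}).

\medskip\noindent{\bf Step 1.} Compute $\gamma_k(t)^l$ up to degree $J$ for
$k\in\K$ and $l\le R$. Form $\breve{\vc B}_0,\dots,\breve{\vc B}_J$.

\medskip\noindent{\bf Step 2.} Solve for the stationary vector of the chain
(\ref{eq:chain}). Obtain $\breve{\vc v}(t)$ and $\breve{\vc p}(\vc0)$ from
(\ref{eq:rescale}).

\medskip\noindent{\bf Step 3.} For $k\in\K$ and $l\le N$, compute
\[
\breve{\vc a}_{k,l}^{(m)}=[t^m]\;\breve{\vc v}(t)\,\bar\gamma_k(t)
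\sum_{r=0}^{R-1}\gamma_k(t)^r\vc D_k(l+r),\qquad 0\le m\le L .
\]
These vectors define the nonnegative approximations
\begin{equation}\label{eq:pbreve}
\breve{\vc p}(\vc n)=\sum_{k\in\K}\sum_{l=1}^{n_k}\sum_{m=0}^L
\breve{\vc a}_{k,l}^{(m)}\vc F_m(\vc n-l\vc e_k),\qquad 1\le|\vc n|\le N .
\end{equation}
Let $\breve Y_k(l)=\sum_i\sum_{m\le L}[\breve{\vc a}_{k,l}^{(m)}]_i\,t^{-m}y_i$.

\medskip\noindent{\bf Step 4.} If $K\le2M+1$, perform Step (4--a). Otherwise
perform Step (4--b).

\begin{quote}
{\bf Step (4--a).} Compute $\vc F_m(\vc n)$ for $m\le L$ and $|\vc n|\le N$ by
the recursion of \cite{MT03}: $\vc F_0(\vc n)=1\{\vc n=\vc0\}\vc I$ and
\[
\vc F_{m+1}(\vc n)=\vc F_m(\vc n)\vc P
+\theta^{-1}\sum_{k\in\K}\sum_{l=1}^{n_k}\vc F_m(\vc n-l\vc e_k)\vc D_k(l).
\]
Return (\ref{eq:target}) with $\breve{\vc p}$ in place of $\vc p$.

{\bf Step (4--b).} Set $g_0=1$. For $k=1,\dots,K$, set $E_k(0)=g_{k-1}$ and
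compute
\begin{align}
E_k(n)&=\frac1n\sum_{l=1}^nl\,z^lX_k(l)\,E_k(n-l),\qquad n=1,\dots,N,
\label{eq:E}\\
g_k&=\sum_{n=0}^N\varphi_k(n)
\Bigl[E_k(n)+\sum_{l=1}^nz^l\breve Y_k(l)\,E_k(n-l)\Bigr],\label{eq:g}
\end{align}
keeping only retained monomials. Return
$\vc\Psi(g_K|_{z=1})+\breve{\vc p}(\vc0)\prod_k\varphi_k(0)$.
\end{quote}

Recursion (\ref{eq:E}) is the usual one for compound Poisson coefficients
\cite{Pa81}. Neither branch of Step 4 involves a subtraction. The next two
lemmas establish the correctness and cost of Step (4--b) and the accuracy of
$\breve{\vc p}$.

\begin{lem}\label{lem:rec}
Step (4--b) returns
$\sum_{|\vc n|\le N}\breve{\vc p}(\vc n)\prod_k\varphi_k(n_k)$, using
$O(KM^2L^2(N+M)^{2M+2})$ arithmetic operations.
\end{lem}

\begin{proof}
Let $\breve f_k(n)$ be defined by (\ref{eq:f}) with $\breve Y_k$ in place of
$Y_k$. Suppose first that nothing is discarded. Differentiating the exponential
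in (\ref{eq:f}) with respect to $z_k$ shows that $E_k(n)$ is $z^ng_{k-1}$ times
its $n$th coefficient. Hence
$g_k=g_{k-1}\sum_{n\le N}\varphi_k(n)z^n\breve f_k(n)$. By Remark \ref{rem:any}
and $\vc\Psi(1)=\vc0$, the terms of $g_K$ of degree at most $N$ in $z$ give the
stated output.

We next check that discarding does not change this output. The monomials of
$z^lX_k(l)$ have excess $0$ and $m\ge1$. Those of $z^l\breve Y_k(l)$ have excess
$1$ and $-L\le m\le0$. A monomial that violates (i) or (ii), or has excess at
least $2$, keeps that property when it is multiplied by such factors. One with
excess $1$ and $m>0$ either keeps both properties or reaches excess $2$. One
with excess $0$ and $m>L$ either keeps both properties or acquires excess $1$
and $m>0$. Thus a discarded monomial never contributes to a retained one.

A monomial that violates (ii) or (iii) is also annihilated by $\vc\Psi$. Indeed,
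it is either not admissible, or it has $m>0$ while $\vc U(t)$ has no negative
powers. So the output is unchanged.

Every retained monomial that occurs has $|\beta|\le n\le N$. There are $N+1$
choices for $n$, at most $2(L+1)$ for the excess and $m$ together, at most $M^M$
for $T$, and $\binom{N+M}M$ for $\beta$. These choices fix $|\alpha|\le N$,
which leaves at most $\binom{N+M-1}{M-1}$ choices for $\alpha$. Since
$M^M/(M!\,(M-1)!)\le9/4$ for all $M\ge1$, there are $O(L(N+M)^{2M})$ such
monomials.

Only the terms of $X_k(l)$ of degree at most $L$ in $t$ matter. So $X_k(l)$ and
$\breve Y_k(l)$ have $O(M^2L)$ terms, and each class needs $O(N^2)$
multiplications by them. This gives the stated cost, which also covers forming
the $X_k(l)$ and applying $\vc\Psi$.
\end{proof}

\begin{lem}\label{lem:err}
$\sum_{|\vc n|\le N}\|\breve{\vc p}(\vc n)-\vc p(\vc n)\|\le\varepsilon$.
\end{lem}

\begin{proof}
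We pass from (\ref{eq:age}) to (\ref{eq:pbreve}) in three stages. Note that
$\sum_{\vc n}\vc F_m(\vc n)\vc e=\vc e$.

First, we drop the terms with $m>L$. The vector
$\sum_{|\vc n|\le N}\vc F_m(\vc n)\vc e$ gives the probability of at most $N$
arrivals in $m$ steps of the uniformized process. The mean number of steps until
the next batch is $(\vc I-\vc P)^{-1}\vc e\le\Lambda\vc e$. By Markov's
inequality, each block of $2\Lambda$ steps contains a batch with probability at
least $1/2$, whatever the past. The first $L$ steps form $3(N+b)$ blocks. If
$\nu$ customers arrive during them, then
\[
\Pr[\nu\le N]\le2^N\,\mathrm E[2^{-\nu}]\le2^N(3/4)^{3(N+b)}\le2^{-b}.
\]
Since $\sum_{k,l}\vc a_{k,l}(1)\vc e=\rho<1$, the error of this stage is at most
$2^{-b}$.

Second, we drop the terms with $r\ge R$ in (\ref{eq:a}). By
(\ref{eq:bigbatch}), their total mass in degrees $m\le L$ is at most
$8^{-L}\sum_kh_k\sum_{l,r}\vc\pi\vc D_k(l+r)\vc e\le8^{-L}$.

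Third, we replace $\tilde{\vc v}(t)$ with $\breve{\vc v}(t)$. By (\ref{eq:a})
and Lemma \ref{lem:work}, the error is at most
\[
\omega\sum_{m\le L}\|\breve{\vc v}^{(m)}-\vc v^{(m)}\|
\le\tfrac{17}4\Lambda^2\,2^{-L}.
\]

The error at $\vc n=\vc0$ is at most $3\Lambda\,8^{-L}$. Because $\Lambda\ge4$
and $L\ge6\Lambda+b$, the last three errors add up to at most
$6\Lambda^22^{-L}\le2^{-b}$. The total is at most $2^{1-b}\le\varepsilon$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Consider the queue of Section \ref{sec:model}, with arbitrary batch size and
service time distributions and $\rho<1$. Let $\Lambda$ satisfy
(\ref{eq:Lambda}), let $N\ge1$ and $0<\varepsilon<1$, and put
$b=\lceil\log_2(2/\varepsilon)\rceil$. Then the nonnegative vectors
$\breve{\vc p}(\vc n)$ satisfy
\[
\sum_{|\vc n|\le N}\|\breve{\vc p}(\vc n)-\vc p(\vc n)\|\le\varepsilon .
\]
For any weights $\varphi_k$ with values in $[0,1]$, the algorithm computes
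$\sum_{|\vc n|\le N}\breve{\vc p}(\vc n)\prod_k\varphi_k(n_k)$, and hence
(\ref{eq:target}) within $\varepsilon$, from the listed input in
\[
O\Bigl(KM^3\Bigl[\Lambda^{10}(N+b)^3
+\Lambda^2(N+b)^2(N+M)^{\min(K+1,\,2M+2)}\Bigr]\Bigr)
\]
exact arithmetic operations. The implied constant is absolute.
\end{thm}

\begin{proof}
The error bound is Lemma \ref{lem:err}. Step 1 takes $O(KRJ^2+KRJM^2)$
operations. Step 2 takes $O(M^3J^3)$ by Gaussian elimination, and Step 3 takes
$O(KNRLM^2)$. Since $N\le L\le J\le R$, the sum of these is
$O(KM^3RJ^2)=O(KM^3\Lambda^{10}(N+b)^3)$.

Step (4--a) involves at most $(L+1)(N+1)^K$ matrices, each obtained by at most
$N+1$ matrix products. Including the final summation, it takes
$O(KM^3L(N+1)^{K+1})$ operations. Step (4--b) is covered by Lemma
\ref{lem:rec}, and Step 4 selects the branch with the smaller exponent.
\end{proof}

\begin{rem}
The choice $\varphi_k\equiv1$ gives
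$\breve P=\sum_{|\vc n|\le N}\breve{\vc p}(\vc n)\vc e$. If $\breve{\vc p}$ is
extended by zero, its $\ell_1$ distance from $\vc p$ over all of $\Z$ is at most
$1-\breve P+2\varepsilon$. The algorithm thus also certifies whether $N$ is
large enough.
\end{rem}

\section{Optimality of the Exponent}\label{sec:lower}

We now show that the order $\min(K,M)$ of the exponent belongs to the problem
and not to our method. An \emph{elementary instance} consists of a queue, a
vector $\vc n\ne\vc0$ and an integer $\Lambda$ satisfying (\ref{eq:Lambda}). The
queue has the following properties. The matrix $\vc C$ is diagonal. Each class
$k$ has a finite set of batch sizes, and for all sizes $l$ in that set
$\vc D_k(l)$ is one and the same $0$--$1$ matrix. All service times are
exponential with a common integer rate $\mu$. Such a queue satisfies the
phase-type assumption of \cite{MT03}. The \emph{size} $\sigma$ of the instance
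is the sum of $K$, $M$, $|\vc n|$, $\mu$, $\Lambda$ and the largest batch size.

On elementary instances, our algorithm finds $\vc p(\vc n)\vc e$ within $2^{-b}$
in time $(\sigma+b)^{O(\min(K,M))}$ on a Turing machine. Indeed, Steps 1--3
produce polynomially many rationals of polynomial length. Every number in Step 4
is a polynomial of degree $O(L)$ in these rationals and the input. Its
coefficients have denominators dividing $(N!)^2$ and are at most exponentially
large. All numbers therefore have polynomial length.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, no
deterministic algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. By
the sparsification lemma \cite{IPZ01}, it implies the same statement with $n$
the number of clauses. Our reductions pack many constraints into the digits of a
few integers, as is done for bin packing in \cite{JKMS13,BDW26}. Hardness of
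counting words with given letter counts over an unbounded alphabet is shown in
\cite{HKL16}. Here we need the exponent, for each of the two parameters.

We start from a standard problem. In \emph{bounded exact cover}, we are given
$\nu$ elements and a family of sets. Each set has one to three elements, and
each element lies in one to three sets. We ask whether some subfamily partitions
the elements.

\begin{lem}\label{lem:cover}
Under ETH, there is $c_0>0$ such that bounded exact cover cannot be decided in
time $O(2^{c_0\nu})$.
\end{lem}

\begin{proof}
In a 3-SAT formula, replace the occurrences of each variable by distinct
variables tied together by a cycle of implications. Each literal then occurs at
most twice. Take as elements the variables, the clauses and the occurrences of
literals. For each variable and truth value, include the set consisting of the
variable and its occurrences that this value makes false. For each occurrence
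$o$ in a clause $\chi$, include $\{o\}$ and $\{o,\chi\}$. An exact cover chooses
one value for each variable and one true occurrence for each clause. It
therefore exists if and only if the formula is satisfiable. The number of
elements is linear in the original number of clauses.
\end{proof}

Next we turn a question about walks into an elementary instance. Take a directed
multigraph with an entry vertex $i_0$ and an exit vertex $j_0$. Each arc has a
class, and parallel arcs have different classes. Each class $k$ has a target
$n_k$ and a set of allowed sizes, none larger than $n_k$. A \emph{valid walk} is
a walk from $i_0$ to $j_0$, with an allowed size chosen at each step, in which
the sizes of class $k$ add up to $n_k$ for every $k$.

Add two vertices and a path of three arcs from $j_0$ through them to $i_0$.
These arcs have three new classes, called \emph{end}, \emph{gap} and
\emph{start} in this order, with size $1$ and targets $1$, $0$ and $1$. Let the
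vertices be the phases, and give rate $1$ to each pair of an arc and an allowed
size. Put $N=|\vc n|$ and $\mu=\theta N$.

\begin{lem}\label{lem:embed}
Suppose that the enlarged graph is strongly connected and that the mean time to
reach $i_0$ is at most $M$ from every phase. Then $\rho\le1/4$, and
$\Lambda=5(1+4\theta M)+N+1$ satisfies (\ref{eq:Lambda}). If there is no valid
walk, then $\vc p(\vc n)\vc e=0$. Otherwise
\[
\vc p(\vc n)\vc e\ge\frac3{4M}(\theta+\mu)^{-(M+MN+N)} .
\]
\end{lem}

\begin{proof}
We have $\rho\le\omega\le(\theta/4)N/\mu=1/4$, $\|\vc C^{-1}\|\le1$ and
$1/(1-\gamma_k^{(0)})=N+1$. Let $\vc f$ be a column vector with elements in
$[-1,1]$. Let $\psi_i$ be the expected sum of $\vc f-(\vc\pi\vc f)\vc e$ along
the chain $\vc B$, started at $i$ and stopped just before it reaches $i_0$. Then
$(\vc I-\vc B)\vc\psi=\vc f-(\vc\pi\vc f)\vc e$ and $|\psi_i|\le2\theta M$.
Since
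$(\vc I-\vc B+\vc e\vc\pi)^{-1}\vc f
=\vc\psi-(\vc\pi\vc\psi)\vc e+(\vc\pi\vc f)\vc e$,
the inverse has norm at most $1+4\theta M$. This proves (\ref{eq:Lambda}).

The customers present are always consecutive in order of arrival. Suppose that
their numbers are $\vc n$. A start customer is immediately preceded by a gap
customer, and no gap customer is present. So the start customer is the oldest
one. Likewise the end customer is the youngest. The batches between them are
complete, and they form a valid walk.

Conversely, suppose that a valid walk exists. The phase and the ordered list of
classes in the system form a Markov chain, which we uniformize at rate
$\theta+\mu$. Each possible transition has probability at least
$1/(\theta+\mu)$. Some empty state has stationary probability at least
$3/(4M)$. From it, at most $M$ batches lead to the tail of the start arc, and at
most $MN$ services empty the system again. At most $N$ further batches then
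produce $\vc n$. This gives the lower bound.
\end{proof}

\begin{thm}\label{thm:lower}
Assume ETH. There are constants $c>0$ and $d_0$ such that the following holds
for every integer $d\ge d_0$. No deterministic algorithm, given an elementary
instance with $M\le d$ and an integer $b\ge1$, computes $\vc p(\vc n)\vc e$
within $2^{-b}$ in time $O((\sigma+b)^{cd})$. No such algorithm decides whether
$\vc p(\vc n)\vc e>0$ in time $O(\sigma^{cd})$. Both statements also hold with
$K\le d$ in place of $M\le d$.
\end{thm}

\begin{proof}
Put $r=\lfloor(d-4)/2\rfloor$, so that $r\ge d/4$ for $d\ge10$. Take an instance
of bounded exact cover with $\nu\ge3r$ elements and sets $S_1,\dots,S_q$, where
$\nu/3\le q\le3\nu$. Divide the elements into $r$ nonempty groups
$\mathcal U_1,\dots,\mathcal U_r$ of size at most $\lceil\nu/r\rceil$. We build
two graphs, each of which has a valid walk if and only if an exact cover exists.

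\medskip\noindent\emph{Few classes.}
Give the $a$th element $x$ of each group the weight $w(x)=4^{a-1}$. There is one
class for each group and one filler class, and all sizes are $1$. Take vertices
$0,\dots,q$, with $i_0=0$ and $j_0=q$, and join $h-1$ to $h$ by two routes. The
first is a single filler arc. The second runs through new vertices. It consists
of a filler arc followed, for each $x\in S_h$, by $w(x)$ arcs of the class of
the group of $x$.

The filler class has target $q$, and the class of $\mathcal U_i$ has target
$\sum_{x\in\mathcal U_i}w(x)$. A walk selects a subfamily, which covers each
element at most three times. By the uniqueness of base $4$ expansions, the walk
is valid if and only if each element is covered exactly once.

After enlargement, $K=r+4\le d$. Every cycle passes through $i_0$, and every
holding time has mean at most $1$. So Lemma \ref{lem:embed} applies.

\medskip\noindent\emph{Few phases.}
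Divide the sets into $r$ nonempty groups $\mathcal S_1,\dots,\mathcal S_r$ of
size at most $\lceil3\nu/r\rceil$. Say that two elements conflict if they lie in
the same $\mathcal U_i$, or if both lie in the union of the sets of some
$\mathcal S_i$. Each element has $O(\nu/r)$ conflicts. A greedy coloring
therefore gives weights $w(x)$, each a power of $4$ with exponent $O(\nu/r)$,
such that conflicting elements have different weights.

The vertices are $0=i_0=j_0$ and the $2r$ groups. There are three kinds of
principal arcs:
\begin{itemize}
\item[(a)] for each element $x$, an arc of weight $w(x)$ from $0$ to the group
of $x$;
\item[(b)] for each pair $(x,S)$ with $x\in S$, an arc of weight $w(x)$ from the
group of $x$ to the group of $S$;
\item[(c)] for each set $S$, an arc of weight $\sum_{x\in S}w(x)$ from the group
of $S$ to $0$.
\end{itemize}
A principal arc of weight $w$ has its own class, with target $w+1$. Its allowed
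sizes are $\{1\}$ for kind (a) and $\{1,w+1\}$ for kinds (b) and (c). Each
principal arc also has a reverse arc with its own class, size $1$ and target
$1$.

A valid walk traverses each reverse arc once. It traverses a principal arc
either $w+1$ times, in which case we call the arc selected, or once. Arcs of
kind (a) are always selected. Since all arcs are traversed and the graph is
connected, Euler's theorem shows that a selection comes from a valid walk if and
only if the selected weights entering and leaving each vertex are equal.

In these equations, each power of $4$ occurs at most three times on each side,
except at vertex $0$. Balance at $\mathcal U_i$ therefore means that, for each
$x\in\mathcal U_i$, exactly one arc $(x,S)$ is selected. Balance at
$\mathcal S_i$ means that, for each $x$, the number of selected arcs $(x,S)$
with $S\in\mathcal S_i$ equals the number of sets in $\mathcal S_i$ that contain
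$x$ and whose arc of kind (c) is selected. Summing over $i$, we see that the
selected sets form an exact cover. Conversely, given an exact cover, select the
arcs of kinds (b) and (c) that belong to its sets. This balances every group,
and balance at $0$ follows.

After enlargement, $M=2r+3\le d$. Every group has an arc to $0$, so the mean
time to reach $0$ is at most $2$. Lemma \ref{lem:embed} applies again.

\medskip\noindent\emph{Running time.}
In both constructions, $K$, $M$, $N$ and $\theta$ are at most
$(\nu2^{\nu/r})^{O(1)}$. By Lemma \ref{lem:embed}, there are an absolute
constant $c_1$ and a value of $b$ with $\sigma+b\le(\nu2^{\nu/r})^{c_1}$ such
that accuracy $2^{-b}$ decides whether $\vc p(\vc n)\vc e>0$. We may take $c_1$
so large that the instance is also constructed in time
$O((\nu2^{\nu/r})^{c_1})$.

Any of the algorithms excluded in the theorem would then decide bounded exact
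cover in time
\[
O\bigl((\nu2^{\nu/r})^{c_1(1+cd)}\bigr)
=O\bigl(\nu^{c_1(1+cd)}\,2^{4c_1(c+1/d)\nu}\bigr).
\]
Choose $c=c_0/(16c_1)$ and $d_0=\max(10,16c_1/c_0)$. For each fixed $d\ge d_0$
this time is $O(2^{c_0\nu})$, which contradicts Lemma \ref{lem:cover}.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have given an algorithm for the joint queue length probabilities that needs
no phase-type assumption and has an error bound for the final result. Its cost
is exponential only in the smaller of the number of classes and the number of
phases. Under ETH, this dependence cannot be improved beyond a constant factor
in the exponent.

The results have the following limits. The algorithm evaluates individual
probabilities and product-weighted sums, whereas a full table has
$\binom{N+K}K$ entries. The cost is uniform in the load for a given $N$, but the
$N$ needed to capture most of the probability grows as $\rho\uparrow1$. The
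number $M$ counts the phases of the whole arrival process. For a superposition
of $K$ independent streams with at least two phases each, we have $M\ge2^K$, and
our exponent is then no better than that of a lattice recursion. Finally, the
levels in (\ref{eq:levels}) were chosen for short proofs and are very
conservative, and we have not carried out numerical experiments. Sharper levels,
and the best constant in the exponent, remain open.

\end{document}
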